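# The Price of Time-Additive Risk Bounds for Linear-Gaussian Systems with Rare Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frey, Steiner and How proposed a time-additive estimate of collision probability for use inside a planner. As the time step shrinks, it becomes an expected number of exits from the safe set. Such counts are classically accurate for rare events. We show that this accuracy need not survive optimization, and we determine the worst-case loss.

We consider second-order, fully actuated linear-Gaussian plants with a steady-state filter and no input limits. The safe set is a convex polytope whose facets recede together. We compare the least value of the estimate with the least collision probability, both over all output-feedback controllers. Let $d$ be the dimension of the position and $\kappa$ the ratio of the fastest to the slowest sensing rate. The worst limiting ratio is $1$ for $d=1$ and is below $1.79$ for $\kappa=1$. For all $d,\kappa\ge2$ it is within absolute constant factors of
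$$\frac{\sqrt{\kappa\,\min\{d,\log\kappa\}}}{\log\kappa}.$$
No continuous, nonnegative, time-additive charge on position and velocity improves this order if it is conservative along every path. For two decoupled double integrators in a hexagon and large $\kappa$, minimizing the estimate multiplies the true risk by at least a constant times $\sqrt\kappa/\log^2\kappa$.

## I. Introduction

A planner working under uncertainty must control the probability of a collision anywhere in its horizon. This probability is not a sum over time, so it fits poorly with dynamic programming. Frey, Steiner and How [1] replace it by an estimate, `ival_safe`, which adds up the probability mass leaving the safe set in each time step. The estimate forgets whether that mass has left before. This paper asks how much a planner loses as a result, and whether a different time-additive bound could lose less.

We study the partially observed system
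$$dx=(Ax+Bu)\,dt+G\,dw,\qquad dz=Cx\,dt+d\nu,\qquad t\in[0,T],$$
where $w$ and $\nu$ are independent standard Brownian motions. The constraints act on the position $y=Hx\in\mathbb R^d$.

**Assumption 1.** $HB=0$, $HG=0$, and $HAB$ has rank $d$.

The first two conditions are the second-order assumption of [1], and give $\dot y=v:=HAx$. The third lets the input command any acceleration.

**Assumption 2.** The initial state is $\mathcal N(0,\Sigma)$ and independent of the noises, where
$$A\Sigma+\Sigma A^\top+GG^\top=LL^\top,\qquad L=\Sigma C^\top,\qquad H\Sigma H^\top=\mathrm{Id}.\tag{1}$$

Thus the Kalman filter is in steady state, and position is measured in units of its estimation error. The filter is $d\hat x=(A\hat x+Bu)dt+L\,dI$ with $\hat x(0)=0$ and $dI=dz-C\hat x\,dt$. The innovation $I$ is a Brownian motion that does not depend on $u$.

Let $\mathcal F_t$ be generated by $I$ up to time $t$ and an independent random seed. A *controller* is any $\mathcal F_t$-progressive process $u$ with $\mathbb E\int_0^T|u|^2dt<\infty$. It may be nonlinear, and it may use the survival-conditioned ("anthropic") belief of [1].

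Put $Q=HLL^\top H^\top$. Measurements remove error variance in a unit direction $n$ at rate $n^\top Qn$. We call the condition number of $Q$ the *anisotropy*.

**Assumption 3.** For large $a$, the safe set is the polytope
$$D_a=\{y:\ n_j\cdot y\le a_j\ \text{ for all }j\},\qquad a_j=a-\frac{\log\lambda_j}{a}.$$
The $n_j$ are finitely many distinct unit vectors that positively span $\mathbb R^d$. Moreover $\lambda_j>0$ and $q_j:=n_j^\top Qn_j>0$.

With $\varphi$ the standard normal density, $\varphi(a_j)\sim\lambda_j\varphi(a)$, so $\lambda_j$ is the relative weight of facet $j$. An *instance* consists of a plant, a horizon, normals and weights satisfying Assumptions 1–3. We fix the instance and let $a\to\infty$.

We attach three numbers to a controller. The first is the collision probability
$$F(u)=P\big(y(t)\notin D_a\text{ for some }t\le T\big).$$
The second is the limit of `ival_safe` as the mesh of the time grid tends to zero:
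$$N(u)=P(y(0)\notin D_a)+\lim\sum_kP\big(y(t_k)\in D_a,\ y(t_k)+(t_{k+1}-t_k)v(t_k)\notin D_a\big).\tag{2}$$
The third is the best value of any bound of the following kind.

**Definition 1.** A *time-additive bound* is a triple of continuous nonnegative functions $c_0,c,c_T$ whose total charge
$$c_0(y(0))+\int_0^Tc\big(t,y(t),\dot y(t)\big)\,dt+c_T(y(T))$$
is at least $1$ on every Lipschitz path that is outside $D_a$ at some time. Let $S(u)$ be the infimum of the expected total charge over all such bounds.

By approximation it suffices to check smooth paths, and each of these is a trajectory of a noiseless double integrator. So the definition asks exactly that the expected charge be conservative for every second-order system. It allows inflated, softened and moving obstacles, and the bound may be chosen to suit the controller.

We will see that $F\le S\le N$. Write $F_a^*\le S_a^*\le N_a^*$ for the infima over controllers. For a risk tolerance strictly between $F_a^*$ and $S_a^*$, the planning problem is feasible, yet no time-additive bound certifies any controller.

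Let $\Gamma_N(d,\kappa)$ be the supremum of $\limsup_aN_a^*/F_a^*$ over instances of dimension at most $d$ and anisotropy at most $\kappa$. Define $\Gamma_S$ in the same way from $S_a^*$. Our main result is
$$\Gamma_S(d,\kappa)\asymp\Gamma_N(d,\kappa)\asymp\frac{\sqrt{\kappa\min\{d,\log\kappa\}}}{\log\kappa}\qquad(d\ge2,\ \kappa\ge2).\tag{3}$$
The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide absolute constants. Terms $O(\cdot)$ and $o(\cdot)$ may depend on the instance and on other quantities held fixed.

Section II discusses earlier work. Section III reduces the problem to the motion of the Kalman estimate. Section IV gives the upper bounds. Section V gives the matching example and shows that minimizing $N$ can select a controller whose true risk is far from optimal. Proofs are in Appendix A.

## II. Related Work

### A. Direct Risk Estimates

Boole's inequality gives a time-additive bound in discrete time, which is the basis of chance-constrained dynamic programming [2]. For Brownian position errors, Ariu et al. [3] derived a continuous-time bound, and Patil and Tanaka [4] tightened it. For differentiable paths, Altendorfer and Wilkmann [5] bound the collision probability by an integrated crossing intensity, which is also the limit in (2). These works bound the risk of a given plan. We know of no earlier result on the gap between the optimized continuous-time bound and the optimal risk.

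### B. Crossing Counts

The expected number of crossings goes back to Rice [6]. For a fixed differentiable, non-periodic, stationary Gaussian process, it is asymptotic to the exceedance probability as the level grows [7, Ch. 12]. This suggests that $N_a^*/F_a^*\to1$, but the optimal controller changes with $a$. It is well known that clustered crossings are overcounted [8]. In our example no controller can avoid the clustering without taking real risk.

### C. Limits of Output Feedback

Meerkov and Runolfsson [9] and Zeitouni and Zakai [10] study exit problems under noisy observation by large-deviation methods. Exponential rates do not resolve the factors in (3). Majumdar, Mei and Pacelli [11] give information-theoretic limits on sensor-based control.

We borrow three ideas. Rescaled occupation measures are used for tracking problems by Cai, Rosenbaum and Tankov [12]. Proposition 1 uses the classical last-exit decomposition. The passage from a path cost to a potential in Theorem 2 is familiar from flow–cut duality.

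## III. How Risk Depends on the Controller

Write $\hat y=H\hat x$ and $\hat v=HA\hat x$. Shifting $\hat y$ by $1/a$ changes the tail mass at a facet by a constant factor. We therefore set
$$\zeta=a\hat y,\qquad\omega=\hat v/a,\qquad r_a=Ta\varphi(a),\qquad\langle g\rangle=\frac1T\int_0^T\mathbb E\,g(\zeta(t),\omega(t))\,dt.$$
Let $\mu_a$ be the time-averaged law of $\zeta$. The scaled net flux through facet $j$ is
$$f_j(\zeta,\omega)=\lambda_je^{n_j\cdot\zeta}\,(n_j\cdot\omega+q_j/2).$$

**Lemma 1.** For every controller the limit (2) exists, and $F\le S\le N$.

**Lemma 2.** Fix $R>0$ and $g\in C_c^2(\mathbb R^d)$. Uniformly over controllers, as $a\to\infty$,
$$N/r_a\le\sum_j\langle(f_j)_+\rangle+O(1/a)\,\langle e^{2|\zeta|}\rangle,\tag{4}$$
$$N/r_a\ge\big(\tfrac12-o(1)\big)\sum_j\big\langle\mathbf 1_{|\zeta|\le R}\,|f_j|\big\rangle-o(1),\tag{5}$$
$$\big\langle\omega\cdot\nabla g(\zeta)+\tfrac12\operatorname{tr}(Q\nabla^2g(\zeta))\big\rangle=O(a^{-2}).\tag{6}$$

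The true risk restricts where the estimate can spend its time, however it moves.

**Proposition 1.** Suppose that controllers $u_a$ satisfy $F(u_a)/r_a\to\bar F<\infty$ along a sequence $a\to\infty$. Then the laws $\mu_a$ are tight, and every limit point $\mu$ satisfies
$$\tfrac12\sum_j\lambda_jq_j\theta_j\le\bar F,\qquad\theta_j:=\sup_{s\in\mathbb R}e^s\mu(n_j\cdot\zeta>s).\tag{7}$$

Let $\Lambda=\min_\zeta\frac12\sum_j\lambda_jq_je^{n_j\cdot\zeta}$, and let $\zeta^\circ$ be a minimizer.

**Corollary 1.** In every instance,
$$\Lambda/e\le\liminf_aF_a^*/r_a\le\limsup_aF_a^*/r_a\le\tfrac12\sum_j\lambda_jq_j.$$
The upper bound is obtained with linear controllers. If $d=1$, the lower bound improves to $\Lambda/2$.

## IV. Controllers with Few Exits

We design controllers by prescribing the law of $\zeta$. Let $\rho$ be a probability density with $\int e^{|\zeta|}\rho<\infty$, and define
$$V_\rho(n)=\big\|Qn\cdot\nabla\big(e^{n\cdot\zeta}\rho\big)\big\|_{\rm TV},\qquad\mathcal E(\rho)=\tfrac14\sum_j\lambda_jV_\rho(n_j).$$
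The derivative is distributional, and the norm is the $L^1$ norm when $\rho$ is smooth.

**Proposition 2.** Suppose $Q$ is nonsingular. For every such $\rho$ and every $\eta>0$, there are controllers $u_a$ with
$$\limsup_aN(u_a)/r_a\le\mathcal E(\rho)+\eta,\qquad\mathbb E\int_0^T|u_a|^2dt=O(a^7).$$

Three choices of $\rho$ give the following bounds. They are a Laplace density, a Gaussian density, and a product density that is wider along the quickly sensed directions.

**Theorem 1.** For instances satisfying Assumptions 1–3:

- **(a)** $\Gamma_N(1,\kappa)=1$.
- **(b)** $\Gamma_N(d,\kappa)\le\sqrt{\dfrac{e^3}{2\pi}}\cdot\dfrac{\kappa+1}{2\sqrt\kappa}$. In particular, $\Gamma_N(d,1)<1.79$ for every $d$.
- **(c)** If $\kappa\ge2$, then $\Gamma_N(d,\kappa)\lesssim\sqrt{\kappa\min\{d,\log\kappa\}}\,/\log\kappa$.

## V. Where Time-Additivity Fails

### A. A Gabled Safe Set

Fix an integer $m\ge1$ and $\kappa\ge2$. Put $\epsilon=\kappa^{-1/2}$ and $\bar\epsilon=\sqrt{1-\epsilon^2}$. Take $m+1$ decoupled double integrators with position sensors, tuned as in Appendix B so that
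$$Q=\operatorname{diag}(1,\dots,1,\epsilon^2).$$
Call the fast axes $\mathbf e_1,\dots,\mathbf e_m$ and the slow axis $\mathbf e_*$. For any horizon $T$, the *gabled instance* has two kinds of facets:

- $2^m$ *walls*, with normals $m^{-1/2}(\pm\mathbf e_1\pm\dots\pm\mathbf e_m)$ and weights $2^{-m}$;
- $4m$ *roof facets*, with normals $\pm\epsilon\,\mathbf e_i\pm\bar\epsilon\,\mathbf e_*$ and weights $\kappa/(4m)$.

For $m=1$ this is a hexagon: a rectangle whose top and bottom are slightly peaked. Walls have $q_j=1$ and roof facets have $q_j\le2\epsilon^2$. Corollary 1 therefore gives
$$\limsup_aF_a^*/r_a\le3/2.\tag{8}$$

The idea for $m=1$ is as follows. To avoid the walls, the controller must keep correcting the fast axis. Holding $|\zeta_1|\le h$ forces a jitter of scaled speed about $1/h$, and a roof facet sees a fraction $\epsilon$ of it. The resulting exit count is of first order in $\epsilon$. The true risk is of second order, because the jitter sweeps the same mass repeatedly. The overcount is thus about $1/(\epsilon h)$. Increasing $h$ costs roughly $e^h$ at the walls, so $h$ cannot usefully exceed order $\log\kappa$.

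### B. A Lower Bound for Every Time-Additive Bound

**Theorem 2.** There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $1\le m\le\log\kappa$, the gabled instance satisfies
$$\liminf_a\frac{S_a^*}{F_a^*}\gtrsim\frac{\sqrt{\kappa m}}{\log\kappa}.$$

Take $m=\min\{d-1,\lfloor\log\kappa\rfloor\}$, and use $S_a^*\ge F_a^*$ when $\kappa<\kappa_0$. Together with Theorem 1(c), this proves (3).

If one direction is not sensed, a single plant suffices for an unbounded loss.

**Corollary 2.** There is a planar plant satisfying Assumptions 1 and 2, with singular $Q$, for which $\liminf_aS_a^*/F_a^*$ is unbounded over hexagonal instances.

### C. The Minimizer Takes Real Risk

A loose bound might still select a good controller. In the hexagon, $N$ does not.

**Theorem 3.** Consider the gabled instance with $m=1$ and $\kappa$ larger than an absolute constant. If $N(u_a)\le(1+o(1))N_a^*$, then
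$$\liminf_a\frac{F(u_a)}{F_a^*}\gtrsim\frac{\sqrt\kappa}{\log^2\kappa}.$$
The same holds if $u_a$ minimizes $\mathbb E\int_0^T|u|^2dt+\gamma_aN(u)$ up to a factor $1+o(1)$, where $\gamma_a\ge a^7/\varphi(a)$.

Since $F\le N$, Theorem 1(c) shows that the first statement is tight in the plane up to one factor of $\log\kappa$.

## VI. Conclusion

For the systems studied here, in the limit of rare collisions, planning with the fine-grid limit of `ival_safe` loses nothing in one dimension and less than a factor $1.79$ under isotropic sensing. In general its worst-case loss is given by (3), and no bound in the class of Definition 1 improves that order.

A smaller worst-case order requires leaving this class, for example by using path history, the estimator state or the plant dynamics. We have not optimized the constants in the lower bounds or treated finite $a$. Upper bounds under a fixed control budget remain open.

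## References

[1] K. M. Frey, T. J. Steiner and J. P. How. Collision probabilities for continuous-time systems without sampling. arXiv:2006.01109, 2020.

[2] M. Ono, M. Pavone, Y. Kuwata and J. Balaram. Chance-constrained dynamic programming with application to risk-aware robotic space exploration. *Autonomous Robots* 39, 2015.

[3] K. Ariu, C. Fang, M. Arantes, C. Toledo and B. Williams. Chance-constrained path planning with continuous time safety guarantees. AAAI Workshops, 2017.

[4] A. Patil and T. Tanaka. Upper bounds for continuous-time end-to-end risks in stochastic robot navigation. arXiv:2205.08583, 2022.

[5] R. Altendorfer and C. Wilkmann. A new approach to estimate the collision probability for automotive applications. arXiv:1711.07060, 2017.

[6] S. O. Rice. Mathematical analysis of random noise. *Bell System Technical Journal* 23–24, 1944–45.

[7] M. R. Leadbetter, G. Lindgren and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

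[8] D. Aldous. *Probability Approximations via the Poisson Clumping Heuristic*. Springer, 1989.

[9] S. M. Meerkov and T. Runolfsson. Output aiming control. Technical Report 248, University of Michigan, 1987.

[10] O. Zeitouni and M. Zakai. On the optimal tracking problem. *SIAM Journal on Control and Optimization* 30(2), 1992.

[11] A. Majumdar, Z. Mei and V. Pacelli. Fundamental limits for sensor-based robot control. arXiv:2202.00129, 2022.

[12] J. Cai, M. Rosenbaum and P. Tankov. Asymptotic lower bounds for optimal tracking: a linear programming approach. arXiv:1510.04295, 2015.

[13] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[14] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

## Appendix

### A. Proofs of Stated Results

We use three published results.

- **Pickands' theorem** [7, Thm. 12.2.9]. Let a continuous stationary standard Gaussian process have correlation $1-c|t|+o(|t|)$ at zero, with $c>0$, and correlation below $1$ elsewhere. Its maximum over $[0,T]$ exceeds $b$ with probability asymptotic to $cTb\varphi(b)$ as $b\to\infty$.
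- **The Borell–TIS inequality** [13, Thm. 2.1.1]. A continuous centered Gaussian field on a compact set, with variances at most $\sigma^2$, exceeds $b$ with probability at most $\exp(-b^2/2\sigma^2+O(b))$.
- **Echeverría's theorem** [14, Thm. 4.9.17]. Let $\mathcal L$ generate a diffusion with Lipschitz coefficients. A probability measure $\mu$ with $\int\mathcal Lg\,d\mu=0$ for all $g\in C_c^2$ is invariant.

The error $\tilde x=x-\hat x$ solves $d\tilde x=(A-LC)\tilde x\,dt+G\,dw-L\,d\nu$. It is stationary and does not depend on $u$. By the Kalman–Bucy theorem, $\tilde x(t)$ is independent of $\mathcal F_t$. Later noise increments are independent of both, so the whole future $(\tilde x(s))_{s\ge t}$ is independent of $\mathcal F_t$.

Put $\tilde y=H\tilde x$ and $\tilde v=HA\tilde x$. Regression gives $\tilde v=M\tilde y+Z$, where $M=HA\Sigma H^\top$ and $Z$ is independent of $\tilde y$. By (1), $M+M^\top=Q$. Write $\varphi_d$ for the standard normal density on $\mathbb R^d$.

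#### Lemma 1

Given $\mathcal F_t$ and $Z(t)$, the position has density $\varphi_d(y-\hat y)$. The velocity is the affine function $v_t(y)=\hat v+M(y-\hat y)+Z$. For $\Pi(s)=s_+$ or $\Pi(s)=|s|$, set
$$J_\Pi=\int_0^T\mathbb E\int_{\partial D_a}\Pi\big(n\cdot v_t(y)\big)\,\varphi_d(y-\hat y(t))\,dy\,dt,$$
where $n$ is the outward normal and the inner integral is a surface integral.

Consider the set $\{y\in D_a:y+\delta v_t(y)\notin D_a\}$. Up to volume $O(\delta^2)$, locally uniformly in $(\hat y,\hat v,Z)$, it is a layer of thickness $\delta(n\cdot v_t)_+$ under each facet. Its volume is at most $\delta\,|\partial D_a|\sup_{D_a}|v_t|$. The process $\hat x$ is continuous and $\mathbb E\sup_t|\hat x|<\infty$. Dominated convergence therefore gives
$$N=P(y(0)\notin D_a)+J_{(\cdot)_+}.$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ below $-1$ and to $1$ above $0$. Put
$$g_\delta(y)=1-\prod_j\big(1-\chi((n_j\cdot y-a_j)/\delta)\big).$$
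This function equals $1$ outside $D_a$. Hence $c_0=g_\delta$, $c=(\nabla g_\delta\cdot v)_+$, $c_T=0$ is a time-additive bound.

The gradient of $g_\delta$ is $O(1/\delta)$. It is supported in layers of thickness $\delta$, whose overlaps have volume $O(\delta^2)$. Thus $\int_0^T\mathbb E\,\Pi(\nabla g_\delta\cdot v)\,dt\to J_\Pi$ as $\delta\to0$, and $S\le N$. The inequality $F\le S$ follows from the definition.

Finally, along every path $\int|\dot g_\delta|\le2\big(g_\delta(y(0))+\int(\dot g_\delta)_+\big)$. In the limit,
$$N\ge\tfrac12J_{|\cdot|}.\tag{9}$$
∎

#### Lemma 2

Fix $j$ and put $\beta=\log\lambda_j+n_j\cdot\zeta$. On the hyperplane of facet $j$ we have $n_j\cdot\tilde y=a-\beta/a$. Since $n_j^\top Mn_j=q_j/2$, on that hyperplane
$$n_j\cdot v=a\,n_j\cdot\omega+\tfrac12q_j(a-\beta/a)+Z_j,$$
where $Z_j$ is a centered Gaussian whose variance does not depend on $a$.

Given $\mathcal F_t$, the contribution of facet $j$ to the integrand of $J_\Pi$, divided by $a\varphi(a)$, is therefore
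$$e^{\beta-\beta^2/2a^2}\ \mathbb E\Big[\mathbf 1_{y\in D_a}\,\Pi\Big(n_j\cdot\omega+\frac{q_j}2-\frac{q_j\beta}{2a^2}+\frac{Z_j}a\Big)\ \Big|\ \mathcal F_t,\ n_j\cdot y=a_j\Big].$$
To obtain (4), drop the indicator and use that $\Pi$ is 1-Lipschitz. The initial term is $P(y(0)\notin D_a)=O(r_a/a^2)$.

For $i\ne j$ we have $n_i\cdot n_j<1$. So the indicator equals $1$ with conditional probability tending to one, uniformly over $|\zeta|\le R$. With (9), this gives (5).

Finally,
$$d\zeta=a^2\omega\,dt+aHL\,dI.\tag{10}$$
By Itô's formula, the left side of (6) equals $\mathbb E[g(\zeta(T))-g(0)]/(a^2T)$. ∎

#### Proposition 1

Fix real numbers $s_j$, and let $D'=\{y:n_j\cdot y\le a_j-s_j/a\text{ for all }j\}$. Let $E_j$ be the event that, during $[0,2T]$, the error $\tilde y$ violates constraint $j$ of $D'$, violates no other constraint, and stays in $D'$ throughout $[T,2T]$. We claim that
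$$P(E_j)\sim\tfrac12\lambda_jq_je^{s_j}r_a.\tag{11}$$

The correlation of $n_j\cdot\tilde y$ has right derivative $n_j^\top(M-Q)n_j=-q_j/2$ at zero. For $t>s$, the variable $n_i\cdot\tilde y(t)$ has positive variance given $\tilde x(s)$, because $q_i>0$. So $n_i\cdot\tilde y(t)$ and $n_j\cdot\tilde y(s)$ have correlation below $1$ unless $i=j$ and $t=s$.

For $i\ne j$, compactness bounds the variance of their sum by a constant below $4$. By Borell–TIS, two different constraints are violated with probability $o(r_a)$. Pickands' theorem on $[0,2T]$ and on $[T,2T]$ now gives (11).

Take the grid $t_k=kT/K$. Label each point outside $D'$ by its first violated constraint. Let $p_j(l)$ be the probability that $\tilde y(0)$ is outside $D'$ with label $j$ and that $\tilde y(t_1),\dots,\tilde y(t_l)\in D'$. It is nonincreasing in $l$.

Consider the event that the last grid time in $[0,T]$ with $\tilde y\notin D'$ is $t_k$, with label $j$. These events are disjoint. Each is independent of $\mathcal F_{t_k}$ and has probability $p_j(K-k)\ge p_j(K)$. If also $n_j\cdot\zeta(t_k)>s_j$, then $y(t_k)\notin D_a$. Hence
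$$F\ge\sum_jKp_j(K)\cdot\frac1K\sum_{k<K}P\big(n_j\cdot\zeta(t_k)>s_j\big).$$

Next, $Kp_j(K)\ge\sum_{l=K+1}^{2K}p_j(l)$. This sum is the probability that the last violating grid time in $[0,2T]$ precedes $T$ and has label $j$. On $E_j$ this happens for all large $K$, by continuity. Letting $K\to\infty$, Fatou's lemma gives
$$F\ge\sum_jP(E_j)\,\mu_a(n_j\cdot\zeta>s_j).$$
The normals positively span, so taking all $s_j$ large proves tightness. Now pass to a weak limit using (11) and the portmanteau theorem, and take the supremum over each $s_j$. ∎

#### Corollary 1

For the upper bound, choose $u$ so that $HA(A\hat x+Bu)=-2k\hat v-k^2\hat y$. Set $I=0$ at negative times. Solving and integrating by parts gives
$$\hat y(t)=\int_0^\infty K'(s)\big(I(t-s)-I(t)\big)\,ds,\qquad K(s)=e^{-ks}\big[(1+ks)HL+sHAL\big].$$
As $k\to\infty$, the measure $|K'|\,ds$ has bounded mass and concentrates at zero. Thus $\sup_t|\hat y(t)|\to0$ almost surely. It follows that $F_a^*\le\sum_jP(\max_tn_j\cdot\tilde y(t)\ge a_j)$, and Pickands' theorem applies.

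For the lower bound, apply Proposition 1 to nearly optimal controllers. The limit $\mu$ has exponential tails, and hence a mean $\bar\zeta$. Under $\mu$, the variable $n_j\cdot\zeta$ is stochastically dominated by $\log\theta_j$ plus a unit exponential. So $\theta_j\ge e^{n_j\cdot\bar\zeta-1}$, and (7) gives $\bar F\ge\Lambda/e$.

If $d=1$, then $1\le\theta_+e^{-s}+\theta_-e^s$ for every $s$, so $\theta_+\theta_-\ge1/4$. Hence $\bar F\ge Q\sqrt{\lambda_+\lambda_-\theta_+\theta_-}\ge\Lambda/2$. ∎

#### Proposition 2

We may assume $\mathcal E(\rho)<\infty$. We first regularize $\rho$ in three steps.

1. Multiplying by a smooth cutoff at radius $R$ and renormalizing raises $\mathcal E$ by an amount that vanishes as $R\to\infty$.
2. Convolving with a mollifier $\psi$ of radius $\delta$ multiplies $\mathcal E$ by at most $e^\delta$, since $e^{n\cdot\zeta}(\rho*\psi)=(e^{n\cdot\zeta}\rho)*(e^{n\cdot\zeta}\psi)$.
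3. Mixing in a small multiple of $\varphi_d$ costs arbitrarily little, by convexity of $\mathcal E$.

So we may assume that $\rho$ is smooth and positive, and is a multiple of $\varphi_d$ outside a ball. Then
$$b(\zeta):=\tfrac12Q\nabla\log\rho(\zeta)=-\tfrac12Q\zeta+b_0(\zeta),\qquad b_0\in C_c^\infty.$$
Put $\xi=\omega-b(\zeta)$. Using a fixed right inverse of $HAB$, choose $u$ so that
$$HA(A\hat x+Bu)=a^3\Big[Db(\zeta)\,\omega+\tfrac12\sum_{i,l}Q_{il}\,\partial_{il}b(\zeta)-a\xi\Big].$$
In the time $\tau=a^2t$, with the Brownian motion $\bar I(\tau)=aI(\tau/a^2)$, Itô's formula gives
$$d\zeta=(b(\zeta)+\xi)\,d\tau+HL\,d\bar I,\qquad d\xi=-a\xi\,d\tau+\big(a^{-2}HAL-Db(\zeta)HL\big)d\bar I.$$
The coefficients are Lipschitz, so the closed loop is well posed.

The noise coefficient of $\xi$ is bounded. Hence $\xi(\tau)$ has sub-Gaussian norm $O(e^{-a\tau}+a^{-1/2})$. Variation of constants with the stable matrix $-Q/2$ then bounds the sub-Gaussian norm of $\zeta(\tau)$, uniformly in $\tau$ and $a$. The bracket in the control law has mean square $O(a)$ after integration over $t$. Gronwall's inequality for $\hat x$ now gives $\mathbb E\int|u|^2dt=O(a^7)$.

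The laws $\mu_a$ are tight, and $\langle|\xi|^2\rangle\to0$. By (6), every limit point satisfies $\int\mathcal Lg\,d\mu=0$, where $\mathcal L=b\cdot\nabla+\frac12\operatorname{tr}(Q\nabla^2)$. The density $\rho$ satisfies the same identity. Both are invariant by Echeverría's theorem. This diffusion is nondegenerate, so it has at most one invariant law. Thus $\mu_a$ converges weakly to $\rho$.

The sub-Gaussian bounds give uniform integrability, so (4) yields
$$\limsup_aN/r_a\le\sum_j\int f_j(\zeta,b(\zeta))_+\,\rho(\zeta)\,d\zeta.$$
Finally, $f_j(\zeta,b(\zeta))\rho=\frac12\lambda_jQn_j\cdot\nabla(e^{n_j\cdot\zeta}\rho)$. This function has integral zero, so its positive part carries half its $L^1$ norm. The right side is therefore $\mathcal E(\rho)$. ∎

#### Theorem 1

Suppose $V_\rho(n)\le\gamma\,n^\top Qn$ for every unit vector $n$. Translating $\rho$ by $\zeta^\circ$ gives a density with $\mathcal E\le\gamma\Lambda/2$. By Proposition 2 and Corollary 1, $\limsup_aN_a^*/F_a^*$ is then at most $e\gamma/2$, and at most $\gamma$ if $d=1$.

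(a) Take $\rho=\frac\beta2e^{-\beta|\zeta|}$ with $\beta>1$. The functions $e^{\pm\zeta}\rho$ are unimodal with maximum $\beta/2$, so $\gamma=\beta$. Let $\beta\downarrow1$.

(b) Take $\rho=\varphi_d$. Then $e^{n\cdot\zeta}\rho=\sqrt e\,\varphi_d(\zeta-n)$, so $V_\rho(n)=\sqrt{2e/\pi}\,|Qn|$. Apply the Kantorovich inequality $|Qn|\le\frac{\kappa+1}{2\sqrt\kappa}\,n^\top Qn$.

(c) The required inequality is homogeneous in $Q$. We may thus take $Q$ diagonal, with entries $Q_i\in[1/\kappa,1]$. Put
$$\ell=\tfrac18\max\big\{\sqrt{\log\kappa},\ (\log\kappa)/\sqrt d\big\}.$$
Then $\min\{\ell^2,\ell\sqrt d\}\le\frac18\log\kappa$ and $\ell\lesssim\kappa^{1/8}$. We need $\gamma\lesssim\sqrt\kappa/\ell$.

Call axis $i$ fast if $Q_i\ge\kappa^{-1/4}$. Set $\ell_i=\ell$ on fast axes and $\ell_i=1$ on the others. Let $\rho$ be the product of the densities $\ell_i^{-1}\cos^2(\pi\zeta_i/2\ell_i)$ on $[-\ell_i,\ell_i]$. The scores $\partial_i\log\rho$ are independent and centered, with variances $\pi^2/\ell_i^2$. With $q=n^\top Qn$, Cauchy–Schwarz gives
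$$V_\rho(n)\le\big(\mathbb E_\rho e^{2n\cdot\zeta}\big)^{1/2}\Big(q+\pi\Big(\sum_iQ_i^2n_i^2/\ell_i^2\Big)^{1/2}\Big).$$
The inner sum is at most $q\max\{\ell^{-2},\kappa^{-1/4}\}\lesssim q/\ell^2$.

Let $n_f$ be the fast part of $n$. Bound the first factor by Hoeffding's lemma or, on the fast axes, by the size of the support. This gives
$$V_\rho(n)/q\lesssim\exp\big(\min\{\ell^2|n_f|^2,\ \ell\sqrt d\}\big)\Big(1+\frac1{\ell\sqrt q}\Big).$$
If $\ell|n_f|\le1$, the right side is $\lesssim\sqrt\kappa/\ell$, because $q\ge1/\kappa$. Otherwise $q\ge\kappa^{-1/4}\ell^{-2}$, and the right side is $\lesssim\kappa^{1/4}\lesssim\sqrt\kappa/\ell$. ∎

#### Theorem 2

In this proof $d=m+1$. Take a sequence $a\to\infty$, with controllers and time-additive bounds whose expected charges $S_a$ satisfy $S_a/r_a\to\bar S$. By (8), it suffices to show that $\bar S\gtrsim\sqrt{\kappa m}/\log\kappa$. We may assume $\bar S\le\sqrt\kappa$. Along a subsequence, Proposition 1 then applies with $\bar F\le\sqrt\kappa$ and $\mu_a\to\mu$. Set
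$$h=2000\,(\log\kappa)/\sqrt m,\qquad\delta=(40h/a)^2,\qquad t'=t+\delta.$$
Choose $\kappa_0$ large enough that $\epsilon h\le1$ and $2\epsilon\le10^{-3}$.

*Step 1: most fast coordinates are confined.* Apply (7) to the walls. A union bound gives
$$\mu\Big(\sum_{i\le m}|\zeta_i|>s\sqrt m\Big)\le2^{m+1}\bar Fe^{-s}.\tag{12}$$
For $s=2\log\kappa$ the right side is at most $2\epsilon$. Outside this event, at most $10^{-3}m$ fast coordinates have $|\zeta_i|\ge h$. By tightness, choose $R$ with $\mu_a(|\zeta|>R)\le10^{-3}$ along the sequence. Put
$$\pi_i(t)=P\big(|\zeta_i(t)|\ge h\ \text{ or }\ |\zeta(t)|>R\big).$$
For large $a$, the average of $\pi_i(t)$ over $i\le m$ and $t\in[0,T]$ is at most $4\cdot10^{-3}$.

Call $(i,t)$ *good* if $t'\le T$ and $\pi_i(t)+\pi_i(t')\le1/20$. By Markov's inequality, the good pairs have total measure at least $mT/2$ for large $a$. All estimates below are uniform over good pairs.

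*Step 2: a potential.* Let $U^-(t,y)$ be the infimum of $c_0+\int_0^tc$ over Lipschitz paths that reach $y$ at time $t$. Let $U^+(t,y)$ be the infimum of $\int_t^Tc+c_T$ over Lipschitz paths that start there. Translating the paths shows that both are infima of continuous functions of $(t,y)$, so they are Borel.

Put $U=\min\{1,U^-+U^+\}$. By Definition 1,
$$U(t,y)=1\ \text{ for }y\notin D_a,\qquad\mathbb E\,(U^-+U^+)(t,y(t))\le S_a.\tag{13}$$
Along the true path on $[t,t']$, the increase of $U^-$ and the decrease of $U^+$ are each at most $\int_t^{t'}c$. Apply $|s|=2s_+-s$ to each, take expectations, and integrate over $t$. Each positive part contributes at most $2\delta S_a$. Each linear part telescopes and contributes at most $\delta S_a$, by (13). Hence
$$\int_0^{T-\delta}\mathbb E\,\big|U(t',y(t'))-U(t,y(t))\big|\,dt\le6\delta S_a.\tag{14}$$

*Step 3: the displacement over $[t,t']$.* By (10),
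$$a\int_t^{t'}\hat v\,ds=\zeta(t')-\zeta(t)-W,\qquad W=aHL\big(I(t')-I(t)\big)\sim\mathcal N\big(0,(40h)^2Q\big).$$
Regression gives $\delta^{-1}\int_t^{t'}\tilde v\,ds=M_\delta\tilde y(t')+\Xi$. The matrix $M_\delta$ and the covariance of $\Xi$ are bounded. By joint Gaussianity, $\tilde y(t')$ is independent of $\mathcal G=\sigma(\mathcal F_{t'},\Xi)$. Rearranging,
$$y(t)=(\mathrm{Id}-\delta M_\delta)\big(y(t')-p/a\big),$$
where $p$ is a linear function of $(\zeta(t),\zeta(t'),W,\Xi)$. When these four variables are bounded,
$$p=\zeta(t')-\zeta(t)-W+O(1/a).\tag{15}$$

Define the deterministic functions $U_1(y)=U(t',y)$ and $U_0(y)=U(t,(\mathrm{Id}-\delta M_\delta)y)$. The conditional expectation, given $\mathcal G$, of the absolute difference in (14) is
$$\int|U_1(y)-U_0(y-p/a)|\,\varphi_d\big(y-\zeta(t')/a\big)\,dy.\tag{16}$$

*Step 4: the potential cannot match two different displacements.* Fix a roof facet $j$ with normal $n$, and let $y^\perp$ be the component of $y$ orthogonal to $n$. Choose a compactly supported Lipschitz function $\psi_0$, independent of $a$, with
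$$0\le\psi_0(y)\le\varphi_{d-1}(y^\perp),\qquad\int_{n^\perp}\psi_0\ge\tfrac12.$$
Let $\mathcal B_j$ be an open ball of fixed radius about $a_jn$ that contains the support of $\psi_0(\cdot-a_jn)$. These balls are disjoint for large $a$. Let $X_j(\zeta(t'),p)$ be the part of the integral (16) over $\mathcal B_j$.

Take two values $(\zeta^1,p^1)$ and $(\zeta^2,p^2)$ in a fixed bounded set, with $n\cdot\zeta^1\ge-1$ and $n\cdot\zeta^2\ge-1$. We claim that, if $t$ belongs to a good pair,
$$X_j(\zeta^1,p^1)+X_j(\zeta^2,p^2)\ge\frac{\lambda_j\varphi(a)}{16a}\Big(\min\{1,|n\cdot(p^1-p^2)|\}-o(1)\Big).\tag{17}$$

Order the two values so that $k=p^1-p^2$ has $n\cdot k\ge0$. Put
$$\psi(y)=\psi_0(y-a_jn)\,\mathbf 1\{n\cdot y\le a_j+1/a\}.$$
In the second integral of (17), replace $y$ by $y-k/a$. Both integrals then contain $U_0(y-p^1/a)$.

On the support of $\psi$, both Gaussian densities are evaluated at points whose normal coordinate lies in $(0,a_j+2/a]$. The tangential part is $y^\perp+O(1/a)$. Since $e^{-2}>1/8$, both densities are at least $\frac18\lambda_j\varphi(a)\psi(y)$ for large $a$. By the triangle inequality, the left side of (17) is at least $\frac18\lambda_j\varphi(a)$ times
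$$\int\big(U_1(y)-U_1(y-k/a)\big)\psi(y)\,dy=\int U_1(y)\big(\psi(y)-\psi(y+k/a)\big)\,dy.$$

On $\{n\cdot y>a_j\}$ we have $U_1=1$. This region contributes the integral of $\psi$ over $\{a_j<n\cdot y\le a_j+n\cdot k/a\}$. That integral is at least $(\min\{1,n\cdot k\}-o(1))/(2a)$.

On $\{n\cdot y\le a_j\}$, the difference $\psi(y)-\psi(y+k/a)$ is at least $-O(1/a)$, and it vanishes outside $\mathcal B_j$. So it remains to show that the integral of $U_1$ over $\mathcal B_j\cap\{n\cdot y\le a_j\}$ is $o(1)$.

The part of this set within $a^{-1/2}$ of the facet has volume $o(1)$. On the rest, the density of $y(t')$ is at least a fixed multiple of $\varphi(a)e^{\sqrt a}$, because $P(|\zeta(t')|\le R)\ge19/20$. By (13), the integral there is $O(ae^{-\sqrt a})$. This proves (17).

*Step 5: the displacement is random.* Fix a good pair $(i,t)$, and take two independent copies of $(\zeta(t),\zeta(t'),W,\Xi)$. Consider four events.

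- The two values of $\zeta_*(t')$ have the same sign, counting zero as positive. This has probability at least $1/2$.
- Both copies satisfy $|\zeta_i|<h$ and $|\zeta|\le R$ at both times. This fails with probability at most $1/10$.
- $|W_i^1-W_i^2|\ge6h$. This fails with probability at most $12/(40\sqrt{4\pi})<1/10$.
- Both copies of $W$ and $\Xi$ lie in a fixed large ball. We choose the ball so that this fails with probability at most $1/20$.

All four hold with probability at least $1/4$. In that case (15) gives $|p_i^1-p_i^2|\ge h$ for large $a$.

Take the two roof facets of index $i$ whose slow component has the common sign. Both satisfy $n\cdot\zeta(t')\ge-\epsilon h\ge-1$ in both copies. Their fast components are opposite, so one of them has $|n\cdot(p^1-p^2)|\ge\epsilon h$. Applying (17) and taking expectations gives
$$\sum_j\mathbb E X_j\ge\frac18\cdot\frac{\kappa}{4m}\cdot\frac{\varphi(a)}{16a}\,(\epsilon h-o(1)),$$
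where the sum runs over the four roof facets of index $i$.

Sum over $i$, integrate over the good pairs, and use (14):
$$6\delta S_a\ge\frac{T\kappa\,\varphi(a)}{1024\,a}\,(\epsilon h-o(1)).$$
Since $\delta=1600h^2/a^2$, we obtain $\bar S\gtrsim\sqrt\kappa/h\asymp\sqrt{\kappa m}/\log\kappa$. ∎

#### Corollary 2

Take $m=1$ and replace the slow axis by the unsensed axis of Appendix B, so that $Q=\operatorname{diag}(1,0)$. Now $\kappa$ is only a parameter of the hexagon. The roof facets have $q_j=\epsilon^2>0$, so Assumption 3 and (8) hold. Proposition 1 and the proof of Theorem 2 do not use invertibility of $Q$. Let $\kappa\to\infty$. ∎

#### Theorem 3

*An upper bound on the optimum.* Define $\ell$ by $\ell e^\ell=1/\epsilon$. Let $\rho$ be uniform on $[-\ell,\ell]\times[-\sqrt\epsilon,\sqrt\epsilon]$. The function $e^{\beta s}\mathbf 1_{[-\ell,\ell]}(s)/(2\ell)$ has total variation $e^{|\beta|\ell}/\ell$. Treating the two partial derivatives separately gives, for large $\kappa$,
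$$\mathcal E(\rho)\le\frac14\Big[\frac{e^\ell}\ell+\kappa\,e^{\epsilon\ell+\sqrt\epsilon}\Big(\frac\epsilon\ell+\epsilon^{3/2}\Big)\Big]\le\frac{1+2/\ell}{4\epsilon\ell}.$$
By Proposition 2, either family in the theorem satisfies
$$\limsup_aN(u_a)/r_a\le\frac{1+2/\ell}{4\epsilon\ell}.\tag{18}$$
For the second family we use that $\gamma_ar_a\ge Ta^8$, which dominates the control effort $O(a^7)$.

Take a sequence attaining $\liminf_aF(u_a)/r_a=\bar F$. Pass to a subsequence on which $N(u_a)/r_a\to\bar N$ and $\mu_a\to\mu$.

*Confinement forces exits.* For each pair of opposite facets, one of the factors $e^{\pm n\cdot\zeta}$ is at least $1$. The normals span the plane, so $|\omega|=O(1+\sum_j|f_j|)$, uniformly in $\zeta$. By (5), $\limsup_a\langle\mathbf 1_{|\zeta|\le R}|\omega|\rangle$ is bounded independently of $R$.

Apply $|s+s'|+|s-s'|\ge2|s'|$ to the upper and to the lower pair of roof facets. This gives
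$$\sum_j|f_j|\ge\frac\kappa4\,e^{-\epsilon|\zeta_1|}\big(e^{\bar\epsilon\zeta_*}+e^{-\bar\epsilon\zeta_*}\big)\,2\epsilon|\omega_1|\ge\frac1\epsilon\,e^{-\epsilon|\zeta_1|}|\omega_1|.\tag{19}$$

Let $\eta$ be odd, nondecreasing and $C^1$, with $|\eta|\le1$ and $\eta'$ supported in $[-h,h]$. Define $g$ by $g'(s)=\eta(s)e^{-\epsilon|s|}$. Then $g$ is $C^2$, it is bounded together with its first two derivatives, and
$$g''\ge e^{-\epsilon h}\eta'-\epsilon.$$
Apply (6) to $g(\zeta_1)\chi(\zeta/R)$, where $\chi$ is a smooth cutoff supported in the unit ball and equal to $1$ near zero. By the bound on $\omega$ above, the terms containing derivatives of $\chi$ are $O(1/R)$ in the limit $a\to\infty$. Use (5) and (19), and then let $R\to\infty$. The result is
$$\bar N\ge\frac1{4\epsilon}\int g''(\zeta_1)\,d\mu.$$
Let $\eta'$ increase to $h^{-1}\mathbf 1_{(-h,h)}$. By (12) with $m=1$, we have $\mu(|\zeta_1|\ge h)\le4\bar Fe^{-h}$. Hence, for every $h>0$,
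$$\bar N\ge\frac{e^{-\epsilon h}}{4\epsilon h}\big(1-4\bar Fe^{-h}\big)-\frac14.\tag{20}$$

*Conclusion.* Suppose that $\bar F\le e^{\ell-5}/(4\ell)$, and take $h=\ell-5$. For large $\kappa$, (20) gives
$$\bar N\ge\frac{1-2/\ell}{4\epsilon(\ell-5)}.$$
This contradicts (18), because $\ell(\ell-2)>(\ell+2)(\ell-5)$. Since $\ell\le\frac12\log\kappa$, it follows that
$$\bar F>\frac{e^{-5}}{4\epsilon\ell^2}\ge\frac{e^{-5}\sqrt\kappa}{\log^2\kappa}.$$
Combining this with (8) proves the theorem. ∎

### B. The Example Plants

An axis with sensing rate $q>0$ is the double integrator
$$dy=v\,dt,\qquad dv=u\,dt+\tfrac12q^{3/2}\,dw,\qquad dz=\sqrt q\,y\,dt+d\nu.$$
Equation (1) holds with
$$\Sigma=\begin{pmatrix}1&q/2\\q/2&q^2/2\end{pmatrix},\qquad L=\sqrt q\begin{pmatrix}1\\q/2\end{pmatrix},$$
so this axis contributes the entry $q$ to $Q$. The gabled instance uses $q=1$ on the fast axes and $q=\epsilon^2$ on the slow axis, with independent noises.

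The unsensed axis in Corollary 2 is
$$dy=v\,dt,\qquad dv=(u-y-v)\,dt+\sqrt2\,dw,$$
with no measurement. It satisfies (1) with $\Sigma=\mathrm{Id}$ and $L=0$.
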